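\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\vspace{.2in}\noindent\textbf{#1}\par\noindent}
\newcommand{\subs}[1]{\vspace{.2in}\noindent\textsf{#1}\par\noindent}

\begin{document}

\begin{center}
{\Large The Limits of Convex Variable Selection for Detection of Multiple Change Points in Linear Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} Multiple change point detection can be posed as variable selection. However, the fused LASSO selects false change points, and the usual remedies need an initial estimator, a nonconvex penalty or a pruning step. In this article, we determine what a convex penalty fixed in advance can achieve by itself. Suppose that the changes have size at least $\delta$ and spacing at least $\Delta$, and let $\tau=\sigma^2\log n/\delta^2$. Require every selected point to lie within distance $d$ of a true one. At confidence level $1-1/n$, the smallest error with which the regression coefficients can then be estimated has the exact order
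\[
\sigma\sqrt{\frac{\log n}{\Delta}}+\delta\min\left\{\frac{n\tau}{d\Delta},\ \frac{n\tau^2}{d^3}\right\},
\]
whenever this is a small fraction of $\delta$. The lower bound holds for every convex penalty and every regular design. It is attained by an overlapping group LASSO on segments of the data sequence, combined with a pairwise fusion term. Consequently the critical spacing for convex selection is $n^{1/3}\tau^{2/3}$, compared with $\tau$ for unrestricted methods. When the spacing is proportional to $n$, a fixed convex penalty can have the oracle property if and only if $d/\sqrt n\to\infty$.

\sect{1. Introduction}
A linear model is usually the first description of how a response depends on its predictors. When data are collected in sequence, the coefficients often stay fixed for a while and then shift. Both the number and the locations of the shifts have to be learned from the data.

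Consider the linear model with change points $0=a_0<a_1<\cdots<a_K<a_{K+1}=n$,
\begin{equation}
y_i=x_i^T\beta_i+\eps_i,\qquad \beta_i=\beta^{(k)}\ \mbox{ for } a_k<i\le a_{k+1},\quad k=0,\ldots,K, \label{model}
\end{equation}
where the predictors $x_i\in\mathbb{R}^q$ are nonrandom. We call $\beta=(\beta_1,\ldots,\beta_n)$ a path and $(a_k,a_{k+1}]$ its $k$th regime. Let $\cC(\Delta,\delta)$ be the set of paths whose regimes have length at least $\Delta$ and whose changes satisfy $\|\beta^{(k)}-\beta^{(k-1)}\|\ge\delta$. The number $K\ge0$ is unknown and may grow with $n$.

Finding the change points amounts to selecting the nonzero differences $\beta_{i+1}-\beta_i$. Shi, Wu and Jin (2011) built on this connection by cutting the data sequence into segments and applying the adaptive LASSO, SCAD or MCP. Their limit theorem for the adaptive LASSO uses segments of length $o(\sqrt n)$. It also needs an initial estimator that already tells the segments containing a change from the others (their Assumption C3). This leaves open whether convex variable selection can find the change points unaided.

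The literature on this question concerns particular penalties. The fused LASSO selects a point near each true change (Harchaoui and L\'evy-Leduc (2010)). But if two successive changes have the same sign, it also selects points at a distance of order $n$ from every true change with nonvanishing probability, however it is tuned (Rojas and Wahlberg (2014)). This is known as the staircase problem. Chan, Yau and Zhang (2014) and Lin, Sharpnack, Rinaldo and Tibshirani (2016) remove false selections in a second step. Malek-Mohammadi, Rojas and Wahlberg (2016) use a nonconvex penalty. Qian and Jia (2012) precondition the problem, which requires changes of size at least of order $\sigma\sqrt{\log n}$. Bleakley and Vert (2011) study position dependent weights when many sequences share a change. Without the restriction to convex penalties, the mean shift problem is well understood: a spacing of order $\tau=\sigma^2\log n/\delta^2$ suffices for localization within order $\tau$ (see Wang, Yu and Rinaldo (2020) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023)).

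We ask for the two things expected of a variable selection method since Fan and Li (2001), namely correct selection and accurate estimation. Changes of bounded size cannot be located exactly, so a radius $d$ is allowed. Call $(a_k+d,a_{k+1}-d]$ the interior of the $k$th regime. An estimate $\hat\beta$ is \emph{$(d,b)$-accurate} if
\begin{itemize}
\item[(P1)] every $i$ with $\hat\beta_{i+1}\ne\hat\beta_i$ is within distance $d$ of one of $a_1,\ldots,a_K$;
\item[(P2)] $\|\hat\beta_i-\beta_i\|\le b$ for every $i$ in the interior of a regime.
\end{itemize}
By (P1), $\hat\beta$ is constant on each interior. If $d<\Delta/4$ and $b<\delta/2$, the selected points form exactly $K$ separated clusters, one around each change point. Put
\begin{equation}
\psi(\tau)=\sqrt{\frac{\tau}{\Delta}}+\min\left\{\frac{n\tau}{d\Delta},\ \frac{n\tau^2}{d^3}\right\}. \label{psi}
\end{equation}
We show that the best $b$ over all convex penalties is of order $\delta\psi(\tau)$. The first term is the error incurred when the change points are known, and the second is the price of convexity. Thus a convex penalty can overcome the staircase problem, but only down to a spacing that is polynomial in $n$. Lower bounds over classes of penalties are known in sparse regression (Zhang, Wainwright and Jordan (2017), Bellec (2018), Celentano and Montanari (2022)). They concern estimation or prediction error, and do not give the trade-off (\ref{psi}).

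Section 2 contains the lower bound, a penalty attaining it, and their consequences. A detection algorithm is given in Section 3, and Section 4 concludes. All proofs are in the Appendix.

In what follows, $\|\cdot\|$ is the Euclidean norm, $\|v\|_M^2=v^TMv$, $I_q$ is the identity matrix and $I(\cdot)$ is an indicator. Intervals consist of integers, and $|J|$ is the size of $J$. We write $f(\beta)=(x_1^T\beta_1,\ldots,x_n^T\beta_n)^T$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the constant $B$ below.

\sect{2. Segmentation and Convex Selection of Change Points}
Divide the data sequence into $N=\lfloor n/m_0\rfloor$ consecutive \emph{cells} of length $m_0$, the last of which also takes any remaining observations. Let $X_{(j)}$, $y_{(j)}$ and $\eps_{(j)}$ be the design matrix, responses and errors of the $j$th cell. We use the following assumptions.

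\medskip\noindent{\bf Assumption C1.}\quad For some $B\ge1$, $B^{-1}I_q\le X_{(j)}^TX_{(j)}/m_0\le BI_q$ for all $j$.

\medskip\noindent{\bf Assumption C2.}\quad The errors are independent, and $\EE\exp(t\eps_i)\le\exp(\sigma^2t^2/2)$ for all real $t$.

\medskip\emph{Remark 1.} Assumption C1 follows, with fixed $m_0$, from the relaxed design condition in Remark 1 of Shi, Wu and Jin (2011). In the mean shift model it holds with $m_0=B=1$.

\medskip A \emph{convex selector} is a measurable estimator which, for every $y$, satisfies
\begin{equation}
\hat\beta(y)\in\arg\min_\beta\left\{\tfrac12\|y-f(\beta)\|_M^2+\phi(\beta)\right\}. \label{sel}
\end{equation}
Here $\phi$ is a proper convex function, possibly taking the value $+\infty$. The symmetric matrix $M$ is block diagonal along the cells and has eigenvalues in $[B^{-1},B]$. Ordinary penalized least squares corresponds to $M=I_n$. Both $\phi$ and $M$ may depend on the design and on $n,\sigma,\delta,\Delta,d$ and the confidence level, but not on $y$. The class contains the LASSO and the group LASSO with any dictionary and any fixed weights, the elastic net, and least squares under any convex constraint.

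\subs{2.1. A lower bound for all convex penalties}
For a union $J$ of cells other than the last, let $X_J$ and $M_J$ be the corresponding parts of the design and of $M$, and put $\Gamma_J=X_J^TM_JX_J$. Then
\begin{equation}
B^{-2}|J|I_q\le\Gamma_J\le B^2|J|I_q. \label{gam}
\end{equation}
The next lemma says that a convex selector which follows a change point as it moves must shrink that change. Nothing is assumed about the fit close to the change point.

\medskip\emph{Lemma 1.} Let Assumption C1 hold. Let $a,r,d$ be multiples of $m_0$ such that $(a,a+r]$ precedes the last cell, and let $8B^4d/r\le\kappa\le1/2$. Suppose that two paths satisfy $\beta_i-\beta_i'=\gamma I(a<i\le a+r)$. Put $J=(a+d,a+r-d]$ and $s_i=\kappa x_i^T\gamma I(i\in J)$. For any $\eps\in\mathbb{R}^n$, let $y=f(\beta)+\eps$ and $y'=f(\beta')+\eps+s$. If a convex selector has $\hat\beta_i(y)=v$ and $\hat\beta_i(y')=v'$ for all $i\in J$, then
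\[
\|v-v'\|_{\Gamma_J}\le(1-\kappa/2)\|\gamma\|_{\Gamma_J}.
\]

Along a suitable staircase these shrinkages add up, which leads to the following theorem.

\medskip\emph{Theorem 1.} Let Assumption C1 hold and let the errors be i.i.d.\ $N(0,\sigma^2)$. Suppose that $0<\alpha\le1/16$, $m_0\le d\le\Delta/4$ and $\Delta\le n/6$, and put $\tau=\sigma^2\log(1/\alpha)/\delta^2$. If a convex selector is $(d,b)$-accurate with probability at least $1-\alpha$ under every path in $\cC(\Delta,\delta)$, then
\[
b\ge c\,\delta\min\{1,\psi(\tau)\}.
\]

\subs{2.2. A penalty that attains the bound}
Let $Y_j=(X_{(j)}^TX_{(j)})^{-1}X_{(j)}^Ty_{(j)}$ be the least squares estimate in the $j$th cell. For $\theta=(\theta_1,\ldots,\theta_N)$, write $D\theta_t=\theta_{t+1}-\theta_t$, $1\le t<N$. Cut these indices into segments of length $m$, a multiple of 16, and let each pair of adjacent segments form a group:
\[
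\cG_l=\big((l-1)m,(l+1)m\big]\cap[1,N-1],\qquad l=0,1,\ldots.
\]
Every index lies in two groups, and any $m$ consecutive indices lie in a common group. For $v=(v_1,\ldots,v_{N-1})$ define
\[
\Omega(v)=\min\Big\{\sum_l\max_t\|v_t^{(l)}\|:\ v=\sum_lv^{(l)},\ v_t^{(l)}=0\mbox{ for }t\notin\cG_l\Big\}.
\]
Given $w>0$ and $\mu\ge0$, the proposed estimator is
\begin{equation}
\hat\theta=\arg\min_\theta\Big\{\frac12\sum_{j=1}^N\|Y_j-\theta_j\|^2+2mw\,\Omega(D\theta)+\mu\sum_{i<j}\|\theta_i-\theta_j\|\Big\}, \label{est}
\end{equation}
with $\hat\beta_i=\hat\theta_j$ for $i$ in the $j$th cell.

This is a convex selector. To see it, let $\phi$ be $m_0$ times the penalty in (\ref{est}) on paths that are constant on cells, and $+\infty$ on other paths. With $X=X_{(j)}$, take the $j$th block of $M$ to be $m_0X(X^TX)^{-2}X^T+I-X(X^TX)^{-1}X^T$. In the mean shift model, $M=I_n$.

\medskip\emph{Remark 2.} The ingredients of (\ref{est}) are known. The norm $\Omega$ is a latent group norm (Jacob, Obozinski and Vert (2009), Obozinski and Bach (2012)). The last term is the pairwise fusion penalty of She (2010) and Hocking, Joulin, Bach and Vert (2011). Selesnick and Chen (2013) applied a different overlapping group norm to differences for signal denoising.

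\medskip\emph{Remark 3.} For the fused LASSO, the partial sums of the residuals stay in a tube and touch its wall at each selected point. Between two changes of the same sign they run along the wall, so noise causes false selections. In (\ref{est}), only their average size over each group is constrained. A true change creates a narrow peak that uses up almost the whole allowance of a group, and this forces the partial sums to the center of the tube on both sides. There is then room for noise of order $w$. On long regimes the pairwise term absorbs the rest of the noise, at the cost of a bias of order $\mu N$.

\medskip The following deterministic lemma makes this precise. From now on $A$ is a large absolute constant. The value $A=2\times10^6$ suffices, and we have not tried to reduce it.

\medskip\emph{Lemma 2.} Let $Y_j=\theta_j^0+\xi_j$ and $0=j_0<j_1<\cdots<j_{K+1}=N+1$. Suppose that $\theta_j^0=\beta^{(k)}$ for $j_k<j<j_{k+1}$ and that $\|\beta^{(k)}-\beta^{(k-1)}\|\ge\delta$. The values $\theta^0_{j_k}$ are arbitrary. Let $R_k=(j_k+3m,j_{k+1}-3m]$, except that $R_0$ starts at 1 and $R_K$ ends at $N$. Let $\bar\xi_k$ be the average of $\xi_j$ over $R_k$. Let $\eta_0$ bound $\|\sum_{j\in J}\xi_j\|$ for all $J=(j_k,t]$ and $J=(t,j_k]$ with $|t-j_k|\le2Am$ and $1\le k\le K$. Put $\eta=\eta_0+2Am\mu N$, and assume that
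\begin{itemize}
\item[(a)] $j_{k+1}-j_k\ge4Am$ for $0\le k\le K$;
\item[(b)] $A\eta\le w\le\delta m/A$;
\item[(c)] each $R_k$ can be cut into intervals, called pieces, such that $\|\sum_{j\in J}\xi_j\|\le w/4$ for every interval $J$ inside a piece. If there are at least two pieces, the average of $\xi_j$ over each piece has norm at most $\mu|R_k|/2$.
\end{itemize}
Then $\hat\theta$ takes a constant value $\hat\theta^{(k)}$ on each $R_k$. With $\bar b=\max_k\|\hat\theta^{(k)}-\beta^{(k)}\|$,
\begin{gather}
\|\hat\theta^{(k)}-\beta^{(k)}-\bar\xi_k\|\le\mu N+(90m\bar b+54\eta)/|R_k|, \label{lev1}\\
\bar b\le2\max_k\|\bar\xi_k\|+108\,\eta_0/\min_k|R_k|+110\,\mu N. \label{lev2}
\end{gather}

\medskip\emph{Theorem 2.} Let Assumptions C1--C2 hold. Suppose that $0<\alpha<1$, $64m_0\le d\le\Delta/(2A)$ and $\Delta\le n$, and put $\tau=\sigma^2\{q+\log(n/\alpha)\}/\delta^2$. Choose
\begin{equation}
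m=16\Big\lfloor\frac{d}{64m_0}\Big\rfloor,\quad w=\frac{\delta m}{A},\quad
h=\Big\lfloor\frac{m_0m^2}{256A^2B\tau}\Big\rfloor,\quad
\mu=\frac{w}{h\max\{h,\Delta/(2m_0)\}}. \label{tune}
\end{equation}
There are constants $c$ and $C$ such that, if $\psi(\tau)\le c$, the estimator (\ref{est}) is $(d,C\delta\psi(\tau))$-accurate with probability at least $1-\alpha$ under every path in $\cC(\Delta,\delta)$.

\medskip Theorem 2 puts no restriction on the directions of the changes and no upper bound on their sizes.

\subs{2.3. Critical spacings and the oracle property}
If $\alpha=1/n$ and $q\le\log n$, the values of $\tau$ in Theorems 1 and 2 differ by a factor of at most 3. The two bounds then agree up to constants.

\medskip\emph{Corollary 1.} Let Assumption C1 hold with fixed $B$ and $q\le\log n$, and let the errors be i.i.d.\ $N(0,\sigma^2)$. Put $\tau=\sigma^2\log n/\delta^2$, and suppose that $64m_0\le d\le\Delta/(2A)$ and $\Delta\le n/6$. Say that $b=b_n$ is attainable if, for large $n$, some convex selector is $(d,b)$-accurate with probability at least $1-1/n$ throughout $\cC(\Delta,\delta)$.
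\begin{itemize}
\item[(i)] Some $b=o(\delta)$ is attainable if and only if $d/\min\{n\tau/\Delta,(n\tau^2)^{1/3}\}\to\infty$.
\item[(ii)] If $\tau=o(\Delta)$, the oracle rate $b=O(\sigma\sqrt{\log n/\Delta})$ is attainable if and only if $\tau^{1/2}n^{1/3}\Delta^{1/6}=O(d)$.
\end{itemize}

\emph{Remark 4.} Taking $d$ proportional to $\Delta$ gives two critical spacings. Selection with consistent estimation is possible exactly when $\Delta/(n^{1/3}\tau^{2/3})\to\infty$. Selection with the oracle rate is possible exactly when $\Delta$ is at least of order $n^{2/5}\tau^{3/5}$. For fixed $\delta/\sigma$, these are $n^{1/3}(\log n)^{2/3}$ and $n^{2/5}(\log n)^{3/5}$.

\medskip We now turn to the setting of Shi, Wu and Jin (2011). Fix $q$, $\sigma$, $\delta$ and $0<\pi_0\le1/6$, and assume their design condition
\begin{equation}
\frac1{t-s}\sum_{i=s+1}^tx_ix_i^T\to W>0\quad\mbox{as }t-s\to\infty. \label{W}
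\end{equation}
Assumption C1 then holds with a fixed $B$ for all large $m_0$. Let $\tilde\beta^{(k)}$ be the least squares estimate computed from the true $k$th regime. We say that $\hat\beta$ has the \emph{oracle property with radius $d_n$} if, uniformly over $\cC(\pi_0n,\delta)$, (P1) holds with probability tending to one and $\hat\beta_i=\tilde\beta^{(k)}+o_p(n^{-1/2})$ on the interior of each regime.

\medskip\emph{Theorem 3.} Assume (\ref{W}).
\begin{itemize}
\item[(i)] Let the errors be i.i.d.\ with mean 0 and variance $\sigma^2$. If $d_n/\sqrt n\to\infty$, then (\ref{est}), with $\mu=0$ and suitable nonrandom $m_0,m,w$, has the oracle property with radius $d_n$.
\item[(ii)] Let the errors be i.i.d.\ $N(0,\sigma^2)$. If a sequence of convex selectors with fixed $B$ and $m_0=O(\sqrt n)$ has the oracle property with radius $d_n$, then $d_n/\sqrt n\to\infty$.
\end{itemize}

\emph{Remark 5.} At the resolution $o(\sqrt n)$ used by Shi, Wu and Jin (2011), no convex penalty fixed in advance can deliver the oracle property. At any resolution of larger order than $\sqrt n$, an initial estimator is unnecessary, under their own assumptions on the design and the errors.

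\sect{3. A multiple change point detection algorithm}
Theorem 2 suggests the following \emph{g}roup \emph{L}ASSO based \emph{m}ultiple \emph{c}hange \emph{p}oint \emph{d}etection \emph{a}lgorithm (GLMCPDA).

\medskip\noindent\emph{Step 1.} Compute the cell estimates $Y_1,\ldots,Y_N$.

\noindent\emph{Step 2.} Solve the convex program (\ref{est}) with the tuning (\ref{tune}).

\noindent\emph{Step 3.} List the $i$ with $\hat\beta_{i+1}\ne\hat\beta_i$. Split the list into clusters wherever two successive entries are more than $2d$ apart.

\noindent\emph{Step 4.} Report the number $\hat K$ of clusters and their midpoints $\hat a_1<\cdots<\hat a_{\hat K}$.

\medskip\emph{Remark 6.} Take $c$ in Theorem 2 so small that $Cc<1/2$. By (P1) and (P2), with probability at least $1-\alpha$ we have $\hat K=K$ and $\max_k|\hat a_k-a_k|\le d$. No selected point is tested or discarded.

\sect{4. Conclusion}
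We have found, up to constants, the trade-off between localization and estimation for convex penalized least squares in linear models with multiple change points. Using segments as overlapping groups of variables, together with pairwise fusion, removes the staircase problem, and no other fixed convex penalty has a better rate.

The lower bound concerns (P1) and (P2) jointly. It does not cover nonconvex penalties, data dependent weights or tuning, or pruning. It shows that one must go beyond a fixed convex penalty once the spacing falls below $n^{1/3}\tau^{2/3}$. At a fixed confidence level, Theorems 1 and 2 differ by logarithmic factors. The constants in (\ref{tune}) serve the proofs, and a practical calibration remains to be studied.

\sect{Appendix}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\subs{A.1. Proof of Lemma 1}
Write $\hat f(y)=f(\hat\beta(y))$. Optimality in (\ref{sel}) gives
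\[
\{y-\hat f(y)\}^TM\{\hat f(y')-\hat f(y)\}\le\phi(\hat\beta(y'))-\phi(\hat\beta(y)).
\]
Add the same inequality with $y$ and $y'$ exchanged and apply the Cauchy--Schwarz inequality. This gives the classical bound (Moreau (1965))
\begin{equation}
\|\hat f(y)-\hat f(y')\|_M\le\|y-y'\|_M\quad\mbox{for all }y,y'. \label{nonexp}
\end{equation}
In the lemma, $y_i-y_i'$ equals $(1-\kappa)x_i^T\gamma$ on $J$, equals $x_i^T\gamma$ at the other $2d$ points of $(a,a+r]$, and vanishes elsewhere. Also $|J|\ge r/2$. Since $M$ is block diagonal, (\ref{nonexp}) and (\ref{gam}) yield
\[
\|v-v'\|^2_{\Gamma_J}\le(1-\kappa)^2\|\gamma\|^2_{\Gamma_J}+2dB^2\|\gamma\|^2
\le\{(1-\kappa)^2+4B^4d/r\}\|\gamma\|^2_{\Gamma_J}.
\]
The factor in braces is at most $(1-\kappa)^2+\kappa/2\le1-\kappa\le(1-\kappa/2)^2$.

\subs{A.2. Proof of Theorem 1}
We may assume $b>0$. Fix a unit vector $e\in\mathbb{R}^q$. For a measurable set $Q$, the Cauchy--Schwarz inequality applied to the likelihood ratio gives $P(\eps+s\in Q)\le P(\eps\in Q)^{1/2}\exp\{\|s\|^2/(2\sigma^2)\}$. Hence
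\begin{equation}
P(\eps\in Q)\le\alpha\ \mbox{ and }\ \|s\|^2\le\tau\delta^2/2\quad\mbox{imply}\quad P(\eps+s\in Q)\le\alpha^{1/4}\le1/2. \label{shift}
\end{equation}

\emph{The first term.} Let $a\le2\Delta$ be the smallest multiple of $m_0$ that is at least $\Delta$. Consider the two paths that equal $\delta e$ after $a$, and equal $0$ and $-3be$, respectively, up to $a$. Both are in $\cC(\Delta,\delta)$, and no estimate satisfies (P2) for both. The squared distance between their mean vectors is at most $18B\Delta b^2$. By (\ref{shift}) it must exceed $\tau\delta^2/2$, so
\begin{equation}
b\ge c\delta\sqrt{\tau/\Delta}. \label{first}
\end{equation}

\emph{Choice of scales.} By (\ref{first}) we may assume $\tau\le\Delta$. Let $\Lambda(d)$ be the second term of (\ref{psi}), so that $\Lambda(\tau)\ge1$. Enlarging $d$ preserves (P1) and (P2). Replacing $d$ by the smallest multiple of $m_0$ that is at least $\max(d,\tau)$ reduces $\min\{1,\Lambda(d)\}$ by a factor of at most 8. It therefore suffices to prove $b\ge c\delta\Lambda(d)$ when $d\ge\tau$ is a multiple of $m_0$.

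Let $r$ and $L$ be the smallest multiples of $m_0$ with
\[
r\ge128B^9d^2/\tau,\qquad L\ge\max\{\Delta,1296B^{12}r\},
\]
and put $\kappa=\{\tau/(2Br)\}^{1/2}$. Then $8B^4d/r\le\kappa\le1/2$, $\kappa\ge c\tau/d$ and $L\le C\max\{\Delta,d^2/\tau\}$.

If $L>n/3$, then $\Delta\le n/6$ forces $d^2\ge cn\tau$. In that case $\Lambda(d)\le C\sqrt{\tau/n}$, and (\ref{first}) completes the proof. Otherwise put $K=\lfloor n/L\rfloor-2$, so that $K\ge\max\{1,n/(4L)\}$.

\emph{A sequence of staircases.} For $1\le k\le K$ let
\[
J_k=(kL+d,kL+r-d],\qquad\gamma_k=\delta\,\Gamma_{J_k}^{-1}e/\|\Gamma_{J_k}^{-1}e\|.
\]
By (\ref{gam}), $e^T\gamma_k\ge\delta B^{-4}$. For $0\le k\le K$, let $\beta^{[k]}$ be the path that starts from 0 and has the changes $\gamma_1,\ldots,\gamma_K$, where the $j$th change is at $jL$ if $j\le k$ and at $jL+r$ if $j>k$. All these paths are in $\cC(\Delta,\delta)$, and $\beta^{[k]}_i-\beta^{[k-1]}_i=\gamma_kI(kL<i\le kL+r)$.

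The interval $H_k=(kL+d,(k+1)L+r-d]$ lies in the interior of the $k$th regime of $\beta^{[k]}$. It has length at least $L$, and $J_k\subset H_{k-1}\cap H_k$. Define
\[
T_k(y)=e^T\Gamma_{H_k}^{-1}X_{H_k}^TM_{H_k}\hat f(y)_{H_k}.
\]
If $\hat\beta(y)$ equals $v$ throughout $H_k$, then $T_k(y)=e^Tv$. By (\ref{gam}) and (\ref{nonexp}), $T_k$ is Lipschitz with constant $B^{3/2}L^{-1/2}$. Put
\[
y^{[k]}=f(\beta^{[k]})+\eps,\qquad b_k=\EE T_k(y^{[k]})-\sum_{j\le k}e^T\gamma_j,\qquad
\zeta=B^2\kappa\delta\sqrt{r/L}\le\frac{\kappa\delta}{36B^4}.
\]
Since $\log(1/\alpha)\ge2$, we have $\sigma^2\le\tau\delta^2/2=\kappa^2\delta^2Br$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,T_k(y^{[k]})\le\sigma^2B^3/L\le\zeta^2$. Therefore
\begin{equation}
P\big(|T_k(y^{[k]})-\EE T_k(y^{[k]})|>4\zeta\big)\le1/16. \label{cheb}
\end{equation}
With positive probability this deviation does not occur and the selector is accurate at $y^{[k]}$. Hence $|b_k|\le b+4\zeta$.

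\emph{Accumulation of the bias.} Fix $k\ge1$ and let $s_i=\kappa x_i^T\gamma_kI(i\in J_k)$. Then $\|s\|^2\le\kappa^2\delta^2Br=\tau\delta^2/2$. By (\ref{shift}) and (\ref{cheb}), the following hold together with probability at least $1-\alpha-1/2-1/8>0$:
\begin{itemize}
\item $\hat\beta(y^{[k]})$ is accurate for $\beta^{[k]}$;
\item $\hat\beta(y^{[k-1]}+s)$ is accurate for $\beta^{[k-1]}$;
\item $T_k(y^{[k]})$ and $T_{k-1}(y^{[k-1]})$ are within $4\zeta$ of their means.
\end{itemize}
Fix such an $\eps$. Let $v$ be the value of the first estimate on $H_k$, and $v'$ that of the second on $H_{k-1}$. Since $e$ is a positive multiple of $\Gamma_{J_k}\gamma_k$, Lemma 1 and the Cauchy--Schwarz inequality give
\[
T_k(y^{[k]})-T_{k-1}(y^{[k-1]}+s)=e^T(v-v')\le(1-\kappa/2)e^T\gamma_k.
\]
By the Lipschitz bound, removing $s$ changes $T_{k-1}$ by at most $\zeta$. It follows that
\[
b_k-b_{k-1}\le-\frac{\kappa\delta}{2B^4}+9\zeta\le-\frac{\kappa\delta}{4B^4}.
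\]
Summing over $k$ gives $2b+8\zeta\ge K\kappa\delta/(4B^4)$. Thus
\[
b\ge\frac{K\kappa\delta}{72B^4}\ge\frac{c\,\delta n\tau}{d\max\{\Delta,d^2/\tau\}}=c\,\delta\Lambda(d).
\]

\subs{A.3. Proof of Lemma 2}
\emph{Optimality conditions.} The dual norm of $\Omega$ is $\max_l\sum_{t\in\cG_l}\|U_t\|$. There are a subgradient $U$ of $2mw\Omega$ at $D\hat\theta$ and a subgradient $z$ of the pairwise term at $\hat\theta$ such that, with $U_0=U_N=0$,
\begin{equation}
U_j-U_{j-1}=\hat\theta_j-Y_j+z_j,\qquad\|z_j\|\le\mu N,\qquad1\le j\le N. \label{kkt}
\end{equation}
Call $\sum_{t\in J}\|U_t\|$ the \emph{mass} of $J$. Every group has mass at most $2mw$.

Take an optimal decomposition $D\hat\theta=\sum_lv^{(l)}$, and put $\nu_l=\max_t\|v^{(l)}_t\|$ and $V_t=\sum_{l:t\in\cG_l}\nu_l$. We have $\sum_tU_t^Tv_t^{(l)}\le2mw\nu_l$ for each $l$. Equality holds after summing over $l$, and hence for each $l$. Consequently every \emph{active} group, meaning one with $\nu_l>0$, has mass exactly $2mw$, and
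\begin{equation}
\|D\hat\theta_t\|\le V_t,\qquad D\hat\theta_t=V_tU_t/\|U_t\|\ \mbox{ if }U_t\ne0. \label{V}
\end{equation}

\emph{Step 1. A convex function on each side of a change.} Fix $j_*=j_k$ with $1\le k\le K$, and consider $|t-j_*|\le2Am$. Define $S_{j_*}=0$ and $S_t-S_{t-1}=\xi_t-z_t$, so that $\|S_t\|\le\eta$. Put
\[
F_t=U_t+S_t,\qquad u_t=\max\{\|F_t\|-2\eta,0\}.
\]
Then $F_t-F_{t-1}=\hat\theta_t-\theta_t^0$ and $u_t\le\|U_t\|\le u_t+3\eta$. We claim that, at interior points $t\notin\{j_*-1,j_*\}$,
\begin{equation}
u_{t+1}-2u_t+u_{t-1}\ge V_tI(u_t>0)/3. \label{conv}
\end{equation}
This is clear if $u_t=0$. Otherwise $U_t\ne0$. Let $e=F_t/\|F_t\|$. Since $u_{t\pm1}\ge e^TF_{t\pm1}-2\eta$, the left side of (\ref{conv}) is at least
\[
e^T(F_{t+1}-2F_t+F_{t-1})=e^TD\hat\theta_t=V_t\frac{e^TU_t}{\|U_t\|}\ge V_t\frac{\|F_t\|-\eta}{\|F_t\|+\eta}\ge\frac{V_t}3.
\]

Thus, on each side of $j_*$, $u$ is a convex function of the distance $x=|t-j_*|\ge1$. By the mass constraint, each side has a point with $x\le m/16$ and $u\le32w$, and a point with $Am<x\le(A+1)m$ and $u\le2w$. Hence
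\begin{equation}
0\le u\le32w\quad\mbox{for }m/16\le x\le Am. \label{sup}
\end{equation}
Let $\rho$ be the largest of 0 and the two increments of $u$ from $x=5m-1$ to $x=5m$. By convexity, all outward increments between $x=1$ and $x=5m$ are at most $\rho$. By (\ref{sup}), $\rho\le64w/(Am)$, and the increment from $x=m/8-1$ to $x=m/8$ is at least $-512w/m$. Summing (\ref{conv}) on both sides of $j_*$ now gives
\begin{equation}
\sum_{m/8\le|t-j_*|\le4m}V_tI(u_t>0)\le6\times513\,w/m. \label{sumV}
\end{equation}

\emph{Step 2. A strongly active group.} By (\ref{sup}), $\|F_t\|\le33w$ at $t=j_*\pm m$ and $t=j_*\pm2m$. So the averages of $\hat\theta$ over $(j_*-2m,j_*-m]$ and $(j_*+m,j_*+2m]$ are within $66w/m$ of $\beta^{(k-1)}$ and $\beta^{(k)}$, respectively. By (\ref{V}) and (b),
\[
\sum_{|t-j_*|<2m}V_t\ge\delta-132w/m\ge\delta/2.
\]
Some $t$ in this range has $V_t\ge\delta/(8m)$. One of its two groups, say $\cG$, then has $\nu_l\ge\delta/(16m)\ge Aw/(16m^2)$, and $\cG$ lies within distance $4m$ of $j_*$. By (\ref{sumV}) and the choice of $A$,
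\begin{equation}
\big|\{t\in\cG:\ |t-j_*|\ge m/8,\ u_t>0\}\big|\le m/40. \label{count}
\end{equation}
The group $\cG$ must meet $\{|t-j_*|<m/8\}$. Otherwise its mass would be at most $32wm/40+6m\eta<2mw$, although it is active.

\emph{Step 3. $U$ is small on both sides of the change.} Put $\chi=5m\rho+3\eta$. Suppose that $t\in\cG$ and $|t-j_*|\ge m/4$. As $\cG$ is an interval, it contains all points on the same side with $m/8\le x\le m/4$. By (\ref{count}), $u$ vanishes at one of them. Hence $u_t\le4m\rho$ and $\|U_t\|\le\chi$. Since $\cG$ is active, the set $\{|t-j_*|<m/4\}$ has mass at least $2mw-2m\chi$.

Some group contains all of $\{|t-j_*|<m/2\}$, namely $\cG_l$ with $|lm-j_*|\le m/2$. So $\{m/4\le|t-j_*|<m/2\}$ has mass at most $2m\chi$, and on each side it has a point with $\|U_t\|\le8\chi$. Moving outward from these points, we obtain
\begin{equation}
\|U_t\|\le9\chi\le9\times323\,w/A\le w/2\quad\mbox{for }m/2\le|t-j_*|\le5m. \label{guard}
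\end{equation}
A group containing $j_*-3m$ or $j_*+3m$ lies in this range. Its mass is at most $mw$, so it is not active.

\emph{Step 4. No selection inside $R_k$.} Write $R_k=(p,p']$. By Step 3, or because $U_0=U_N=0$, we have $\|U_p\|,\|U_{p'}\|\le w/2$, and no active group contains $p$ or $p'$. Each active group therefore lies inside $(p,p')$ or is disjoint from it. With $T=\sum_{p<t<p'}\|D\hat\theta_t\|$,
\[
\sum_{p<t<p'}U_t^TD\hat\theta_t=2mw\sum_{l:\cG_l\subset(p,p')}\nu_l\ge wT.
\]
For $j\in R_k$, let $g_j$ be $\hat\theta_j$ minus the average of $\hat\theta$ over $R_k$. Let $\bar U$ interpolate $U_p$ and $U_{p'}$ linearly. Since $\sum g_j=0$, summation by parts gives
\[
\sum_{j\in R_k}(U_j-U_{j-1})^Tg_j=-\sum_{p<t<p'}(U_t-\bar U_t)^TD\hat\theta_t\le-wT/2.
\]
By (\ref{kkt}), with all sums over $R_k$,
\begin{equation}
\sum\|g_j\|^2+\sum z_j^Tg_j+wT/2\le\sum\xi_j^Tg_j. \label{energy}
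\end{equation}

Replacing $\hat\theta$ on $R_k$ by its average removes all pairwise terms within $R_k$. By Jensen's inequality, it does not increase the sum of the other pairwise terms. As $z$ is a subgradient,
\[
\sum z_j^Tg_j\ge\frac\mu2\sum_{i\in R_k}\sum_{j\in R_k}\|g_i-g_j\|\ge\frac{\mu|R_k|}2\sum\|g_j\|.
\]

On the right side of (\ref{energy}), split $\xi_j$ into its average over its piece and a remainder. By (c), the partial sums of the remainder within a piece have norm at most $w/2$, and they vanish at both ends. The remainder therefore contributes at most $wT/2$. The averages contribute zero if there is one piece, and at most $(\mu|R_k|/2)\sum\|g_j\|$ otherwise. Hence (\ref{energy}) gives $\sum\|g_j\|^2\le0$, and $\hat\theta$ is constant on $R_k$.

\emph{Step 5. The fitted levels.} We have $|u_t-u_{t-1}|\le\|\hat\theta_t-\theta_t^0\|$, and the cells $j_k-5m+1$ and $j_k+5m$ lie in $R_{k-1}$ and $R_k$. Thus $\rho\le\bar b$ at every change. By (\ref{guard}), $\|U_p\|$ and $\|U_{p'}\|$ are at most $9(5m\bar b+3\eta)$. Averaging (\ref{kkt}) over $R_k$ proves (\ref{lev1}). Finally, (a) gives $|R_k|\ge2Am$, so $90m/|R_k|\le1/2$ and $\eta/|R_k|\le\eta_0/|R_k|+\mu N$. Taking the maximum over $k$ in (\ref{lev1}) proves (\ref{lev2}).

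\subs{A.4. Proofs of Theorem 2 and Corollary 1}
Apply Lemma 2 with $j_k=\lceil a_k/m_0\rceil$ for $1\le k\le K$, $\theta_j^0=\EE Y_j$ and $\xi_j=(X_{(j)}^TX_{(j)})^{-1}X_{(j)}^T\eps_{(j)}$.

For a unit vector $e$ and an interval $J$ of cells, $e^T\sum_{j\in J}\xi_j$ is sub-Gaussian with variance parameter at most $B\sigma^2|J|/m_0$. Put $\bar\sigma^2=16B\tau\delta^2/m_0$. Using a $1/2$-net of the unit sphere with at most $5^q$ points, we get
\[
P\Big(\Big\|\sum_{j\in J}\xi_j\Big\|>\bar\sigma\sqrt{|J|}\Big)\le5^q\exp[-2\{q+\log(n/\alpha)\}]\le\alpha/n^2.
\]
So, with probability at least $1-\alpha$, $\|\sum_{j\in J}\xi_j\|\le\bar\sigma\sqrt{|J|}$ for all intervals $J$. We work on this event and take $\eta_0=\bar\sigma\sqrt{2Am}$.

By (\ref{tune}), $d/8\le mm_0\le d/4$. Since $j_{k+1}-j_k\ge\Delta/m_0-1$ and $\Delta\ge2Ad$, condition (a) holds and $|R_k|\ge\Delta/(2m_0)$.

If $\psi(\tau)\le1$, then $\tau/d\le\psi(\tau)^{1/2}$. For small $\psi(\tau)$, the integer $h=\lfloor w^2/(16\bar\sigma^2)\rfloor$ is therefore large, and $m_0h$ is of order $d^2/\tau$. This gives
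\[
\mu N\le C\delta\min\Big\{\frac{n\tau}{d\Delta},\frac{n\tau^2}{d^3}\Big\},\qquad
\frac{\eta}{w}\le C\sqrt{\frac\tau d}+\frac{C\mu N}{\delta}.
\]
Hence (b) holds when $\psi(\tau)\le c$.

For (c), use a single piece if $|R_k|\le h$. Otherwise use pieces with lengths between $h/2$ and $h$. Sums inside a piece have norm at most $\bar\sigma\sqrt h\le w/4$. In the second case $|R_k|\ge\max\{h,\Delta/(2m_0)\}$, and each piece has an average of norm at most $\bar\sigma\sqrt{2/h}\le w/(2h)\le\mu|R_k|/2$.

By Lemma 2, every selected point is within $(3m+1)m_0\le d$ of a change point, which is (P1). The interior of the $k$th regime is covered by the cells in $R_k$. By (\ref{lev2}),
\[
\bar b\le110\Big(\bar\sigma/\min_k|R_k|^{1/2}+\mu N\Big)\le C\delta\psi(\tau),
\]
which is (P2). This proves Theorem 2.

For Corollary 1, Theorems 1 and 2 show that some $b=o(\delta)$ is attainable exactly when $\psi(\tau)\to0$. If the second term of $\psi$ tends to zero, so do $\tau/d$ and the first term. This gives (i). Likewise, the rate in (ii) is attainable exactly when the second term is $O(\sqrt{\tau/\Delta})$, that is, when
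\[
\tau^{1/2}\min\{n\Delta^{-1/2},\ n^{1/3}\Delta^{1/6}\}=O(d).
\]
Since $\Delta\le n$, the minimum is $n^{1/3}\Delta^{1/6}$.

\subs{A.5. Proof of Theorem 3}
Here constants may also depend on $q,\sigma,\delta$ and $\pi_0$. All orders are uniform over $\cC(\pi_0n,\delta)$, in which $K\le1/\pi_0$.

(i) Choose integers $m_0\to\infty$ with $m_0\le\log n$ and $m_0=o(d_n/\sqrt n)$. Let $m=16\lceil\sqrt n\rceil$, $w=\delta m/A$ and $\mu=0$. Define $j_k$ and $\xi_j$ as in A.4. The $\xi_j$ are independent, with mean zero and $\EE\|\xi_j\|^2\le qB\sigma^2/m_0$.

By Kolmogorov's maximal inequality, the largest sum of the $\xi_j$ over an interval has norm $O_p(\sqrt n/m_0)=o_p(w)$, and we may take $\eta_0=O_p(\sqrt{m/m_0})$. Each $|R_k|$ is of order $n/m_0$. Hence (a), (b) and (c), with one piece for each $R_k$, hold with probability tending to one. Lemma 2 gives (P1), because $mm_0=o(d_n)$.

Since $\bar\xi_k=O_p(n^{-1/2})$ and $\eta_0/|R_k|=o_p(n^{-1/2})$, (\ref{lev2}) gives $\bar b=O_p(n^{-1/2})$. Then (\ref{lev1}) gives
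\[
\hat\theta^{(k)}=\beta^{(k)}+\bar\xi_k+o_p(n^{-1/2}).
\]
Let $n_k=a_{k+1}-a_k$. Both $\bar\xi_k$ and $\tilde\beta^{(k)}-\beta^{(k)}$ have the form $n_k^{-1}\sum_{a_k<i\le a_{k+1}}Q_ix_i\eps_i$ with bounded nonrandom matrices $Q_i$. By (\ref{W}), in both cases $Q_i\to W^{-1}$ uniformly, except on two intervals of length $o(n)$ at the ends of the regime. Their difference therefore has mean square $o(1/n)$, which proves (i).

(ii) Suppose not. Along a subsequence, $\max(d_n,m_0)\le D\sqrt n$ for some constant $D$, and we take $d=D\sqrt n$. Fix $\alpha\le1/16$ and let $\tau=\sigma^2\log(1/\alpha)/\delta^2$. The $\tilde\beta^{(k)}$ are Gaussian with covariance of order $1/n$. By the oracle property, for large $n$ the selector is $(d,C\sqrt{\tau/n})$-accurate with probability at least $1-\alpha$, where $C$ does not depend on $\alpha$. Theorem 1, applied with $\Delta=\pi_0n$ and large $n$, yields
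\[
C\sqrt\tau\ge c\min\{\tau/D,\ \tau^2/D^3\}.
\]
This fails when $\alpha$ is small enough, and (ii) follows.

\sect{References}
\begin{description}
\item Bellec, P.C. (2018). The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators, arXiv:1804.01230.
\item Bleakley, K., and Vert, J.-P. (2011). The Group Fused Lasso for Multiple Change-Point Detection, arXiv:1106.4199.
\item Celentano, M., and Montanari, A. (2022). Fundamental Barriers to High-Dimensional Regression with Convex Penalties, \emph{The Annals of Statistics}, 50, 170--196.
\item Chan, N.H., Yau, C.Y., and Zhang, R.-M. (2014). Group LASSO for Structural Break Time Series, \emph{Journal of the American Statistical Association}, 109, 590--599.
\item Fan, J., and Li, R. (2001). Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties, \emph{Journal of the American Statistical Association}, 96, 1348--1360.
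\item Harchaoui, Z., and L\'evy-Leduc, C. (2010). Multiple Change-Point Estimation with a Total Variation Penalty, \emph{Journal of the American Statistical Association}, 105, 1480--1493.
\item Hocking, T.D., Joulin, A., Bach, F., and Vert, J.-P. (2011). Clusterpath: An Algorithm for Clustering Using Convex Fusion Penalties, \emph{International Conference on Machine Learning}.
\item Jacob, L., Obozinski, G., and Vert, J.-P. (2009). Group Lasso with Overlap and Graph Lasso, \emph{International Conference on Machine Learning}.
\item Lin, K., Sharpnack, J., Rinaldo, A., and Tibshirani, R.J. (2016). Approximate Recovery in Changepoint Problems, from $\ell_2$ Estimation Error Rates, arXiv:1606.06746.
\item Malek-Mohammadi, M., Rojas, C.R., and Wahlberg, B. (2016). A Class of Nonconvex Penalties Preserving Overall Convexity in Optimization-Based Mean Filtering, arXiv:1604.06589.
\item Moreau, J.-J. (1965). Proximit\'e et Dualit\'e dans un Espace Hilbertien, \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93, 273--299.
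\item Obozinski, G., and Bach, F. (2012). Convex Relaxation for Combinatorial Penalties, arXiv:1205.1240.
\item Qian, J., and Jia, J. (2012). On Pattern Recovery of the Fused Lasso, arXiv:1211.5194.
\item Rojas, C.R., and Wahlberg, B. (2014). On Change Point Detection Using the Fused Lasso Method, arXiv:1401.5408.
\item Selesnick, I.W., and Chen, P.-Y. (2013). Total Variation Denoising with Overlapping Group Sparsity, \emph{IEEE International Conference on Acoustics, Speech and Signal Processing}.
\item She, Y. (2010). Sparse Regression with Exact Clustering, \emph{Electronic Journal of Statistics}, 4, 1055--1096.
\item Shi, X., Wu, Y., and Jin, B. (2011). A Novel Approach for Fast Detection of Multiple Change Points in Linear Models, arXiv:1101.4185.
\item Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal Change-Point Detection and Localization, \emph{The Annals of Statistics}, 51, 1586--1610.
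\item Wang, D., Yu, Y., and Rinaldo, A. (2020). Univariate Mean Change Point Detection: Penalization, CUSUM and Optimality, \emph{Electronic Journal of Statistics}, 14, 1917--1961.
\item Zhang, Y., Wainwright, M.J., and Jordan, M.I. (2017). Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators, \emph{Electronic Journal of Statistics}, 11, 752--799.
\end{description}
\end{document}
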